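# Cumulative acceptance ratio adaptation for MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Haario, Saksman and Tamminen proposed tuning a Metropolis sampler by multiplying its proposal scale at every step by $a^{p_t-p_0}$, where $p_t$ is the fraction of proposals accepted so far and $p_0$ is the desired fraction. We ask whether this rule finds the scale it is looking for. It does not. If the target has bounded support and the samplers with fixed scales are uniformly ergodic, the vector of componentwise scales almost surely leaves every compact set.

For a single scale, and a positive Lipschitz density on a convex body of any dimension, we determine what happens instead. No bounds are imposed on the scale. The acceptance ratio tends to $p_0$ and ergodic averages of bounded functions converge. The scale converges only in law, to an explicit density, and its logarithm obeys a law of the iterated logarithm. The normalized Monte Carlo error of every nonconstant bounded function has a non-Gaussian limit with a power tail, whose exponent we compute. This limit may have infinite variance, or even no mean.

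**Keywords:** adaptive Markov chain Monte Carlo, acceptance ratio, stochastic averaging, stability.

**Mathematics Subject Classification:** 65C05, 65C40, 60F05

## 1 Introduction

The running acceptance ratio is the quantity most users watch when tuning a Metropolis sampler by hand. Section 5.1 of [9] turns this practice into an algorithm, as a variant of the adaptive Metropolis and single component adaptive Metropolis (SCAM) methods. Its authors argue heuristically that the acceptance ratio should approach the prescribed value, so that the multiplier of the scale tends to one. They also remark that their ergodicity proof carries over if the scale is bounded above and below.

Neither observation says where the scale goes. The question matters because the scale in use determines the efficiency of the sampler.

### 1.1 Adaptation of the scale

The existing theory concerns Robbins–Monro rules, which apply a decreasing gain to the latest acceptance probability [3]. Their stability without imposed bounds is studied in [2, 14]. In particular, Vihola [14] shows that for regular compactly supported targets and $p_0<1/2$ the scale stays in a random compact subinterval of $(0,\infty)$.

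Central limit theorems for adaptive MCMC are given in [1] and reviewed in [12]. They use convergence of the parameter, or of the average conditional variance. They are usually applied when the first $n$ changes of the kernel sum to $o(\sqrt n)$. The rule of [9] lies outside this theory: its steps have size $t^{-1/2}$ and its parameter never settles.

### 1.2 Averaged feedback

Driving a parameter by the average of all past errors gives a second order system with vanishing friction. Without noise such systems come to rest under suitable convexity assumptions [5]. The stochastic heavy ball with polynomial memory and decreasing steps also converges [8]. The rule of [9] is a constant step relative of these methods, with Markovian noise. Its noise and friction balance exactly, and it behaves like an oscillator at a fixed positive temperature.

We use averaging along the orbits of a Hamiltonian flow [7] and perturbed test functions [11]. These methods apply only while the scale is not too extreme. The main difficulty is to show that the unconstrained algorithm reaches that regime. We do so by finding an infinite invariant measure for the whole adaptive process and then comparing entropy with energy, in the spirit of Nash [13].

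### 1.3 Purpose of the paper

Our purpose is to describe the long run behaviour of this rule, which to our knowledge has not been analysed. Sec. 2 gives the algorithm and the two theorems, and Sec. 3 works out an example. The proofs are in Appendices A–D.

## 2 Adaptation based on the cumulative acceptance ratio

### 2.1 The algorithm

Let $\pi$ be a probability density on $\mathbb R^d$ and let $\Omega=\{\pi>0\}$. Fix $a>1$, $p_0\in(0,1)$, $X_0\in\Omega$ and $s_0>0$. With a single scale, step $t\ge1$ is as follows.

1. Propose $X_{t-1}+s_{t-1}Z$, where $Z=(Z_1,\dots,Z_d)$ is standard normal, and apply the Metropolis test to obtain $X_t$. Let $A_t$ be the indicator of acceptance.
2. Put $N_t=A_1+\dots+A_t$, $p_t=N_t/t$ and $s_t=a^{p_t-p_0}s_{t-1}$.

In the componentwise version the coordinates are divided into blocks, which are updated in a fixed order during each sweep. Each block has its own scale and acceptance ratio. We write
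$$\gamma=\log a,\qquad \theta_t=\log s_t,\qquad v_t=\sqrt t\,(p_t-p_0).$$

### 2.2 The scales do not stay bounded

**Theorem 1** *Suppose that $\Omega$ is bounded and that, for every fixed choice of scales, the sweep kernel is uniformly ergodic on $\Omega$. Then, for any division into blocks and from any state at any starting time,*
$$\sup_t\max_i|\log s_t^i|=\infty\quad\text{almost surely.}$$

Condition (*) of [9] implies the hypothesis for the single component sampler, because each Gaussian sweep kernel dominates a multiple of the kernel in (*).

Consider a safeguard that intervenes only to keep the scales in a fixed compact interval. However wide the interval, the safeguard is almost surely used infinitely often. Otherwise the run would eventually coincide with a bounded unconstrained run.

### 2.3 What the scale does instead

Now let there be one block, and assume:

**(A)** $\Omega$ is compact and convex with nonempty interior, and $\pi$ is Lipschitz and positive on $\Omega$.

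For the stationary Metropolis chain with fixed scale $e^\theta$, let $\alpha(\theta)$ be the acceptance rate. Let $\sigma^2(\theta)$ be the asymptotic variance of the acceptance indicators, and $\sigma_f^2(\theta)$ that of a function $f$. By Lemma 1 there is a unique $\theta_*$ with $\alpha(\theta_*)=p_0$. Define the potential and the energy by
$$U(\theta)=\int_{\theta_*}^{\theta}(p_0-\alpha(y))\,dy,\qquad H(\theta,v)=\frac\gamma2v^2+U(\theta),$$
and put
$$I(h)=\iint_{H\le h}d\theta\,dv,\qquad J(h)=\iint_{H\le h}\sigma^2(\theta)\,d\theta\,dv,\qquad \beta=\frac{I}{\gamma J},\qquad B(h)=\int_0^h\beta .$$

The tails are governed by one constant of the target. Writing $\pi(w)=\int w\pi$, let
$$\ell(w)=\int_\Omega (w-\pi(w))|\nabla\pi|\,dx+\int_{\partial\Omega}(w-\pi(w))\,\pi\,dS,$$
$$\sigma_0^2=(\mathbb E|Z_1|)^2\sup_{w}\frac{\ell(w)^2}{\pi(|\nabla w|^2)},\qquad \Lambda=\sigma_0^2\log a .$$
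The supremum is over nonconstant $w\in W^{1,2}(\Omega)$. We shall see that $0<\sigma_0^2<\infty$.

**Theorem 2** *Assume (A), and consider the algorithm with one scale and arbitrary $a>1$, $p_0\in(0,1)$, $X_0\in\Omega$, $s_0>0$.*

*(i) The pair $(\theta_n,v_n)$ converges in law to the distribution with density proportional to $e^{-B(H(\theta,v))}$.*

*(ii) Almost surely, $p_n-p_0=O(\sqrt{\log\log n/n})$ and*
$$\limsup_{n\to\infty}\frac{\log s_n}{\log\log n}=\Lambda,\qquad \liminf_{n\to\infty}\frac{\log s_n}{\log\log n}=-\frac{p_0}{1-p_0}\Lambda .$$

*(iii) Let $f$ be bounded, measurable and not $\pi$-almost everywhere constant. Put $e_n=n^{-1}\sum_{t=1}^nf(X_t)-\pi(f)$. Then $e_n=O(n^{-1/2+\eta})$ almost surely for every $\eta>0$. Moreover $\sqrt n\,e_n$ converges in law to $\sqrt V Z_1$, where $V$ is given by (15) below and is independent of $Z_1$. As $z\to\infty$,*
$$\mathbb P(|\sqrt V Z_1|>z)=z^{-\kappa+o(1)},\qquad \kappa=\frac1\Lambda\min\Big(\frac2d,\ \frac{1-p_0}{p_0}\Big).$$

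If $\pi$ is a product over blocks, each satisfying (A), the blocks evolve independently and Theorem 2 applies to each of them.

## 3 Example: uniform targets

Let $\pi$ be uniform on $[-1,1]^d$, with a single scale. The divergence theorem gives $\ell(w)=\pi(x\cdot\nabla w)$. The supremum defining $\sigma_0^2$ is therefore $\pi(|x|^2)=d/3$, attained at $w=|x|^2$. Hence $\sigma_0^2\approx0.2122\,d$.

- For $d=1$ and $p_0=0.44$, we get $\kappa\approx 6.00/\log a$.
- For $d\ge2$ and $p_0\le1/2$, we get $\kappa\approx 9.42/(d^2\log a)$.

For $d=10$ and $a=1.1$ this gives $\kappa<1$, so the limiting error of a bounded function has no mean. Whenever $\kappa<2$, Fatou's lemma gives $n\,\mathbb E e_n^2\to\infty$, although every fixed scale has mean squared error $O(1/n)$.

## 4 Discussion

Under (A), the heuristic of [9] is correct: the acceptance ratio reaches its target and the multiplier tends to one. These facts conceal an oscillating scale and a failure of the Gaussian central limit theorem. Taking $a$ closer to one increases $\kappa$, but never makes it infinite.

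For dependent blocks we have proved only Theorem 1. A block with an extreme scale should increase the noise felt by the others, and we do not know whether their scales are tight. Targets with unbounded support are not treated.

## 5 Appendix A: The kernels with fixed scale

We assume (A), except in the proof of Theorem 1. The letters $c,C$ denote positive constants that may change.

Let $s=e^\theta$. Write the Metropolis kernel as $P=K+r$, where $K$ is the accepted part and $r(x)$ is the rejection probability. Put $\tilde r=r-\pi(r)$. The kernel $K$ is reversible for $\pi$.

Derivatives in $\theta$ of the proposal density $q_s$ have $L^1$ norms independent of $\theta$. Thus $K,r,P$ are smooth in $\theta$ in supremum norm, with bounded derivatives.

Each $P$ is uniformly ergodic. Let $G=G_\theta$ be its Poisson operator, so that $Gf-PGf=f-\pi(f)$ and $\pi(Gf)=0$. Define
$$\mathcal E(u)=\pi(u(u-Pu)),\qquad \mathcal E_K(u)=\frac12\int\pi(dy)K(y,dx)K(y,dx')\,(u(x)-u(x'))^2 .$$

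**Lemma 1**

*(a) The function $\alpha$ is real analytic, $\alpha'<0$, $\alpha(-\infty)=1$ and $\alpha(\infty)=0$.*

*(b) Every derivative of $G_\theta$, including order zero, has norm at most $Ce^{C|\theta|}$ on bounded functions.*

*(c) Uniformly in $\theta$, we have $|\pi(\tilde r u^2)|\le C\,\pi(u^2)^{1/2}\mathcal E_K(u)^{1/2}$.*

*(d) The function $\sigma^2$ is continuous and positive, with $\sigma^2(\infty)=0$ and $\sigma^2(-\infty)=\sigma_0^2\in(0,\infty)$.*

*(e) For $f$ as in Theorem 2, $\sigma_f^2(\theta)\asymp\max(s^{-2},s^d)$ as $|\theta|\to\infty$.*

**Proof.** We have
$$\alpha=\int_0^\infty\langle 1_{\{\pi>y\}},q_s*1_{\{\pi>y\}}\rangle\,dy .$$
By Plancherel's theorem this is the integral of $e^{-s^2|z|^2/2}$ against a fixed probability density in $z$. This proves (a).

*Large scales.* For $s\ge1$, $K(x,dy)\asymp s^{-d}dy$ on $\Omega$. Hence $1-r\asymp s^{-d}$, $\mathcal E\asymp s^{-d}\operatorname{Var}_\pi$ and $\mathcal E_K\asymp s^{-2d}\operatorname{Var}_\pi$. Since $|\tilde r|\le Cs^{-d}$, (c) follows in this range from $\pi(\tilde ru^2)=\pi(\tilde r(u^2-\pi(u)^2))$.

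*Small scales.* Let $s\le1$ and $R=\operatorname{diam}\Omega$. For $j=1,2$ put
$$D_j(u)=s^{-d}\iint_{x,y\in\Omega,\ |x-y|\le Rs}|u(x)-u(y)|^j\,dx\,dy .$$
The set $(1-s)x+s\Omega$ lies in $\Omega$, within distance $Rs$ of $x$, and has volume $s^d|\Omega|$. Also $K(x,dy)\ge cs^{-d}dy$ when $|x-y|\le2Rs$. Consequently
$$1-r\ge c,\qquad \mathcal E\ge cD_2,\qquad \mathcal E_K\ge cD_2 .$$

Take a smooth probability density $\psi$ supported in the interior of $\Omega$, and put $w(x)=\int u((1-s)x+sz)\psi(z)\,dz$. Jensen's inequality and $\int\nabla\psi=0$ give
$$\|u-w\|_j^j+s^j\|\nabla w\|_j^j\le CD_j(u). \tag{1}$$
With the Poincaré inequality on $\Omega$, this yields $\operatorname{Var}_\pi(u)\le Cs^{-2}\mathcal E(u)$.

Next, $r(x)\le Cs+\mathbb P(s|Z|\ge\operatorname{dist}(x,\partial\Omega))$. By the trace inequality, the integral of $|w|$ over a boundary layer of width $\eta$ is at most $C\eta\|w\|_{W^{1,1}}$. Therefore, for every $w\in W^{1,1}$,
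$$\pi(r|w|)\le Cs\|w\|_{W^{1,1}},\qquad |\pi(\tilde rw)|\le Cs\|\nabla w\|_1 . \tag{2}$$
Together, (1) and (2) give $|\pi(\tilde ru)|\le CD_1(u)$. Apply this to $u^2$ and use $D_1(u^2)\le C\|u\|_2D_2(u)^{1/2}$. This completes (c).

We now know that the spectral gap is at least $c\min(s^2,s^{-d})$. The identity $(1-r)Gf=f-\pi(f)+KGf$ and the bound $\|Ku\|_\infty\le Cs^{-d}\|u\|_2$ give (b) for $G$ itself. Derivatives are handled by $\partial_\theta G=G(\partial_\theta P)G$.

Reversibility gives
$$\sigma_f^2=2\pi(fGf)-\operatorname{Var}_\pi f,\qquad \pi(fGf)=\sup_u\frac{\operatorname{Cov}_\pi(f,u)^2}{\mathcal E(u)} .$$
The gap gives the upper bound in (e). For the lower bound, fix a Lipschitz $u$ correlated with $f$ and note that $\mathcal E(u)\le C\min(s^2,s^{-d})$.

A rejection leaves the state unchanged, so summing the autocovariances of the indicators gives
$$\sigma^2=\alpha(1-\alpha)+2\pi(\tilde rG\tilde r).$$
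This is continuous and positive, and is $O(s^{-d})$ for large $s$. It remains to find the limit as $s\to0$. We argue as in [4].

For smooth $w$, split
$$\pi(rw)=\mathbb E\int w(x)\big(\pi(x)-\pi(x+sZ)\big)_+dx$$
according to whether $x+sZ\in\Omega$. With $\mathbf n$ the outer normal, the two parts divided by $s$ tend to $\mathbb E\int_\Omega w\,(Z\cdot\nabla\pi)_-$ and $\mathbb E\int_{\partial\Omega}w\pi\,(Z\cdot\mathbf n)_+dS$. Thus
$$s^{-1}\pi(\tilde rw)\to\tfrac12\mathbb E|Z_1|\,\ell(w),\qquad s^{-2}\mathcal E(w)\to\tfrac12\pi(|\nabla w|^2). \tag{3}$$
By (2), the first limit extends to $W^{1,2}$ and $\ell$ is continuous there. The boundary term makes $\ell$ nonzero. Hence $0<\sigma_0^2<\infty$, and the variational formula gives $\liminf\sigma^2\ge\sigma_0^2$.

Conversely, take $u_s$ with $\pi(u_s)=0$ and $\mathcal E(u_s)\le s^2$. By (1), their smoothings $w_s$ are bounded in $W^{1,2}$, and $\|u_s-w_s\|_2\le Cs$. Along a subsequence, $w_s\to w$ in $L^2$ for some $w\in W^{1,2}$. Using (2),
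$$\pi(\tilde r(u_s-w_s))=O(s^{3/2}),\qquad \pi(r|w_s-w|)^2\le Cs^2\|(w_s-w)^2\|_{W^{1,1}}=o(s^2).$$
So $s^{-1}\pi(\tilde ru_s)\to\frac12\mathbb E|Z_1|\,\ell(w)$.

For each $z$, the quotients $(u_s(\cdot+sz)-u_s)/s$ tend to $z\cdot\nabla w$ as distributions in the interior of $\Omega$. Lower semicontinuity and Fatou's lemma give $\frac12\pi(|\nabla w|^2)\le1$. The variational formula now gives $\limsup\sigma^2\le\sigma_0^2$. □

## 6 Appendix B: The oscillator and the proof of Theorem 1

Put $\varepsilon_t=(t+1)^{-1/2}$, $\xi_{t+1}=A_{t+1}-p_0$ and $H_t=H(\theta_t,v_t)$. Write $\mathbb E_t$ for conditional expectation given the past. The recursion is
$$v_{t+1}=\sqrt{1-\varepsilon_t^2}\,v_t+\varepsilon_t\xi_{t+1},\qquad \theta_{t+1}=\theta_t+\gamma\varepsilon_tv_{t+1}, \tag{4}$$
and $\mathbb E_t\xi_{t+1}=-U'(\theta_t)-\tilde r_{\theta_t}(X_t)$.

The leading motion is the flow of $\mathcal D=\gamma v\partial_\theta-U'(\theta)\partial_v$, which preserves $H$. Its orbit of energy $h$ has period $I'(h)$.

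Call $\Psi(x,\theta,v)$ *tame* if it is smooth in $(\theta,v)$, in supremum norm over $x$, and each derivative, including order zero, is bounded by some $Ce^{CH}$. Since $|\theta|\le C(1+H)$, Lemma 1 shows that $K$, $P$ and $G$ preserve this class. Let $\overline\Psi(h)$ be the time average of $\pi(\Psi)$ over the orbit of energy $h$.

We write $O_*(y)$ for a quantity bounded by $Cye^{CH_t}$. Because $\varepsilon_t|v_t|\le1$, the energy varies by a bounded amount along the segment joining consecutive states. Taylor remainders of tame functions are therefore of this form.

**Lemma 2** *For tame $\Psi$ there is a tame $\chi(\theta,v)$ such that $\pi(\Psi)+\mathcal D\chi=\overline\Psi(H)$.*

**Proof.** Use the coordinates $y_1=\operatorname{sgn}(\theta-\theta_*)\sqrt{2U(\theta)}$ and $y_2=\sqrt\gamma\,v$. As $U''>0$, the inverse map $\theta=\Theta(y_1)$ is an analytic diffeomorphism, with $\Theta'\asymp1+|y_1|$. The derivatives of $\Theta$ and of its inverse grow at most polynomially, so tameness is unaffected. In these coordinates
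$$\mathcal D=\frac{\sqrt\gamma}{\Theta'}\,(y_2\partial_{y_1}-y_1\partial_{y_2}).$$
Let $\mathcal R_\varphi$ be the rotations generated by the operator in parentheses. Let $\langle\cdot\rangle$ denote the mean over one full turn, starting at $\varphi=0$. Then
$$\overline\Psi(H)=\langle(\Theta'\pi(\Psi))\circ\mathcal R_\varphi\rangle\big/\langle\Theta'\circ\mathcal R_\varphi\rangle$$
is tame. The function $k=\gamma^{-1/2}\Theta'(\overline\Psi(H)-\pi(\Psi))$ has zero mean on circles. Integration by parts in $\varphi$ shows that $\chi=\langle\varphi\,k\circ\mathcal R_\varphi\rangle$ is a solution. □

These coordinates also show that $I'$ is analytic on $(0,\infty)$ and that $I'(h)\asymp1+\sqrt h$. Moreover $\overline\Psi$ is a smooth even function of $\sqrt h$, and hence locally Lipschitz on $[0,\infty)$.

Along an orbit, $dt=|d\theta|/(\gamma|v|)$. Thus $\gamma\overline{v^2}=I/I'$, $\overline{\sigma^2}=J'/I'$ and $\gamma\overline{v^2\sigma^2}=J/I'$. Define
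$$\Gamma=\gamma^2\overline{v^2\sigma^2}=\frac{\gamma J}{I'},\qquad b=\frac\gamma2\overline{(\sigma^2-v^2)}=\frac\gamma2\overline{\sigma^2}-\frac12\beta\Gamma,\qquad \mathcal AF=bF'+\frac12\Gamma F''. \tag{5}$$
Both $b$ and $\Gamma$ grow at most linearly.

We have $U(\theta)\sim p_0\theta$ at $+\infty$ and $U(\theta)\sim(1-p_0)|\theta|$ at $-\infty$. Substituting $\theta=hy$ in the area integral shows that $I\asymp h^{3/2}$ for large $h$. It also shows that the proportion of this area with $\theta<0$ tends to $p_0$. By Lemma 1(d), $J/I\to p_0\sigma_0^2$. Consequently, as $h\to\infty$,
$$\beta(h)\to\beta_\infty:=\frac1{p_0\Lambda},\qquad \Gamma(h)\asymp h . \tag{6}$$

The acceleration along an orbit is bounded, so it spends at least a fixed time within distance one of each turning point. Its period is $O(\sqrt h)$. With Lemma 1(e), this gives
$$\log\overline{e^\theta}\sim\frac h{p_0},\qquad \log\overline{e^{-\theta}}\sim\frac h{1-p_0},\qquad \log\overline{\sigma_f^2}\sim\mu h,\qquad \mu=\max\Big(\frac2{1-p_0},\frac d{p_0}\Big). \tag{7}$$

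Put $g_\theta=-G_\theta\tilde r_\theta$ and
$$\zeta_{t+1}=A_{t+1}-\alpha(\theta_t)+g_{\theta_t}(X_{t+1})-g_{\theta_t}(X_t).$$
These are martingale differences. Their stationary variance at fixed scale is $\sigma^2(\theta)$.

**Lemma 3** *Let $F$ be smooth on $[0,\infty)$, with it and each derivative of at most exponential growth. There are tame $\Psi_1,\Psi_2$ such that $\Phi_t=F(H_t)+(\varepsilon_t\Psi_1+\varepsilon_t^2\Psi_2)(X_t,\theta_t,v_t)$ satisfies*
$$\Phi_{t+1}-\Phi_t=\varepsilon_t\gamma F'(H_t)v_t\zeta_{t+1}+O_*(\varepsilon_t^2), \tag{8}$$
$$\mathbb E_t(\Phi_{t+1}-\Phi_t)=\varepsilon_t^2\mathcal AF(H_t)+O_*(\varepsilon_t^3). \tag{9}$$

**Proof.** Let $\Psi_0=F(H)$ and $\Psi_1=g\,\partial_v\Psi_0+\chi(\theta,v)$, with $\chi$ to be chosen. By (4), up to $O_*(\varepsilon^3)$,
$$\Delta\theta=\gamma\varepsilon v+\gamma\varepsilon^2\xi,\qquad \Delta v=\varepsilon\xi-\tfrac12\varepsilon^2v,\qquad \Delta\varepsilon=0.$$
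The first order term in Taylor's formula is the one in (8), and it has conditional mean zero.

The conditional mean of the second order term is $Q+P\Psi_2-\Psi_2$. Here, with $X'$ the next state from $x$,
$$Q=\mathbb E_x\Big[-\tfrac v2\partial_v\Psi_0+\gamma\xi\,\partial_\theta\Psi_0+\tfrac12\nabla^2\Psi_0[(\gamma v,\xi),(\gamma v,\xi)]+(\gamma v\partial_\theta+\xi\partial_v)\Psi_1(X',\theta,v)\Big].$$
Taking $\Psi_2=GQ$ replaces this mean by $\pi(Q)$.

To compute $\pi(Q)$, write $\xi=-U'+(A-\alpha)$. When $x$ has law $\pi$, so does $X'$, and $\pi(g)=\pi(\partial_\theta g)=0$. The terms involving $A-\alpha$ sum to
$$\tfrac12\partial_v^2\Psi_0\;\mathbb E_\pi\big[(A-\alpha)^2+2(A-\alpha)g(X')\big]=\tfrac12\sigma^2\partial_v^2\Psi_0 .$$
The other terms are $-\frac v2\partial_v\Psi_0$, $\mathcal D\chi$, and
$$\tfrac\gamma2F'(H)\big(\gamma v^2U''-(U')^2\big)=\mathcal D\big(\tfrac\gamma2F'(H)\,vU'\big).$$
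Put $\chi=\chi_0-\frac\gamma2F'(H)vU'$. Then
$$\pi(Q)=\tfrac\gamma2(\sigma^2-v^2)F'(H)+\tfrac{\gamma^2}2v^2\sigma^2F''(H)+\mathcal D\chi_0 . \tag{10}$$
By Lemma 2 and (5), we can choose $\chi_0$ to make this equal to $\mathcal AF(H)$. □

**Proof of Theorem 1.** Now $\theta$ and $v$ are vectors. Uniform ergodicity and smoothness of $P_\theta$ make $G_\theta$ smooth.

Repeat the preceding calculation for the first block, on a compact set of values of $(\theta,v)$. Take for $U$ any primitive of $p_0-\alpha$ for that block, and take $\chi_0=0$. The other blocks add terms $\gamma v^j\partial_{\theta^j}g\,\partial_{v^1}\Psi_0$ to $Q$, and these have $\pi$-mean zero. So (10) still holds.

The continuous function $\sigma^2=\mathbb E_\pi\zeta^2$ is positive. Indeed, with positive probability all proposals of a sweep fall outside $\Omega$, and then $\zeta=-\alpha\ne0$. For $F(h)=e^{\lambda h}$, (10) becomes
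$$\tfrac{\gamma\lambda}2e^{\lambda H}\big(\sigma^2+(\gamma\lambda\sigma^2-1)(v^1)^2\big).$$
For large $\lambda$ this is bounded below by a positive constant on our compact set.

Let $\tau$ be the first time from a large time $m$ onwards at which $(\theta_t,v_t)$ is outside the set. Until then $\Phi_t$ is bounded and has drift at least $c/t$. Optional stopping gives $\mathbb E\sum_{m\le t<\tau}1/t<\infty$, so $\tau<\infty$ almost surely. Hence $(\theta_t,v_t)$ is almost surely unbounded.

Finally, suppose $|v_t^i|>1$. During the next $\lfloor\sqrt t\rfloor$ sweeps, $n(p_n^i-p_0)$ keeps its sign and has modulus at least $\sqrt t(|v_t^i|-1)$. So $\theta^i$ changes by at least $\gamma(|v^i_t|-1)/4$. Boundedness of $\theta$ would therefore imply boundedness of $v$. □

## 7 Appendix C: Stability

The errors in Lemma 3 are small only when $H_t$ is below a small multiple of $\log t$. The next result does not use that lemma.

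**Lemma 4** *Almost surely, $\liminf_t H_t<\infty$.*

**Proof.** First start the Markov process $(X_t,\theta_t,N_t)$ at a time $m\ge1$. Fix $N_m\in\{0,\dots,m\}$, $\vartheta\in\mathbb R$ and a horizon $n>m$. Let $X_m\sim\pi$, and independently let $\theta_m$ be uniform on $[\vartheta,\vartheta+n^{-2}]$. Terms written with $O(\cdot)$ may depend on $m,N_m,\vartheta$ but not on $n$. The constants $C$ depend on none of these.

*Entropy.* Let $\rho_t$ be the density of the process with respect to the product of $\pi$, Lebesgue measure and counting measure on $\mathbb Z$. By reversibility of $K$, the Metropolis step replaces $\rho_t$ by
$$\int K_\theta(y,dx)\,\rho_t(x,\theta,N-1)+r_\theta(y)\,\rho_t(y,\theta,N).$$
This is an average of values of $\rho_t$, and the step preserves the reference measure. The update of $\theta$ is a translation for each $N$, so it also preserves that measure.

The entropy $\mathcal S_t=-\int\rho_t\log\rho_t$ is finite, and $\mathcal S_m=-2\log n$. For $u\ge0$ and any probability measure, $\operatorname{Ent}(u^2)\ge\operatorname{Var}(u)$; this follows from $\log u\ge1-1/u$ after normalizing $\mathbb Eu^2=1$. Apply it to the average above and keep only the part of the variance coming from $K\otimes K$:
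$$\Delta_t:=\mathcal S_{t+1}-\mathcal S_t\ge\sum_N\int\mathcal E_K\big(\sqrt{\rho_t(\cdot,\theta,N)}\big)\,d\theta .$$
Lemma 1(c) and the Cauchy–Schwarz inequality now give, for any square integrable function $\psi$ of $(\theta_t,N_t)$,
$$|\mathbb E[\psi\,\tilde r_{\theta_t}(X_t)]|\le C(\mathbb E\psi^2)^{1/2}\Delta_t^{1/2}. \tag{11}$$

*Energy.* Put $\widehat H_t=\gamma v_t^2/2+U(\theta_{t-1})$, where $\theta_{t-1}=\theta_t-\gamma(p_t-p_0)$. It differs from $H_t$ by at most $\gamma$. Convexity of $U$ and (4) give
$$\widehat H_{t+1}-\widehat H_t\le\frac{\gamma v_t}{\sqrt t}\big(\xi_{t+1}+U'(\theta_t)\big)-\frac{\gamma v_t^2}{4t}+\frac Ct .$$
By (11) and Young's inequality,
$$\mathbb E(\widehat H_{t+1}-\widehat H_t)\le C_1\Delta_t-\frac{\gamma}{8t}\mathbb Ev_t^2+\frac Ct .$$

On the other hand, Jensen's inequality gives
$$\mathcal S_n\le\lambda\,\mathbb EH_n+\log\sum_N\int e^{-\lambda H}d\theta\le\lambda\,\mathbb EH_n+\tfrac12\log n+C_\lambda .$$
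Take $\lambda=1/(2C_1)$ and sum the energy inequality over $m\le t<n$. We obtain
$$\mathbb EH_n+\sum_t\Delta_t+\sum_t\frac{\mathbb Ev_t^2}t\le C\log n+O(1). \tag{12}$$

*Position.* For $R\ge1$, let $\psi(\theta)$ be $(\theta-\theta_*)/R$ truncated to $[-1,1]$. The variables $Y_t=\psi(\theta_{t-1})(p_t-p_0)$ are bounded by one, and
$$Y_{t+1}-Y_t\le\psi(\theta_t)\frac{\xi_{t+1}-(p_t-p_0)}{t+1}+\frac{\gamma v_t^2}{Rt}.$$
Take expectations and sum. By (11), (12) and Cauchy–Schwarz, the terms containing $\tilde r$ and $p_t-p_0$ contribute $O(\sqrt{\log n})$. Also $\psi U'\ge c\,1_{\{|\theta-\theta_*|>R\}}$. Using (12) once more,
$$\sum_{t=m}^{n-1}\frac1t\,\mathbb P\big(|v_t|>R\text{ or }|\theta_t-\theta_*|>R\big)\le\frac CR\log n+O(\sqrt{\log n}). \tag{13}$$

*Initial conditions.* Couple this run with the run having $\theta_m=\vartheta$. As long as their states and acceptance indicators agree, their values of $\theta$ differ by at most $n^{-2}$. Each step can then be coupled with failure probability at most $Cn^{-2}$.

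So (13) holds for the second run, with $R+1$ in the condition on $\theta$. This run does not depend on $n$. The lower limit in $t$ of its probabilities in (13) is therefore at most $C/R$. Fatou's lemma gives $\mathbb P(H_t\to\infty)\le C/R$ for all $R$, so this probability is zero.

For the original algorithm, $(\theta_m,N_m)$ takes finitely many values. On $\{N_m\ge1\}$ the conditional law of $X_m$ is absolutely continuous with respect to $\pi$. Thus $\mathbb P(N_m\ge1,\ H_t\to\infty)=0$ for every $m$. Until the first acceptance the scale decreases, so the acceptance probability stays bounded below. Some proposal is therefore accepted almost surely. □

**Lemma 5** *Let $0<\lambda<\beta_\infty$ and $\eta>0$. There are constants $C,n_0$ and an event $E$ with $\mathbb P(E)\ge1-\eta$ such that*
$$\mathbb P\big(E,\ \max_{n\le t\le3n}H_t>h\big)\le Ce^{-\lambda h},\qquad n\ge n_0,\ h\ge0 .$$
*In particular, $(H_t)$ is tight and $\limsup H_t/\log\log t\le1/\beta_\infty$ almost surely.*

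**Proof.** Let $F(h)=e^{\lambda h}$. By (5) and (6), $\mathcal AF\le C-4F$. Lemma 3 gives $\delta>0$ with the following property. If $t$ is large and $H_t\le\delta\log t$, then $\Phi/F(H)\in[1/2,2]$ at times $t$ and $t+1$, and
$$\mathbb E_t\Phi_{t+1}\le(1-\varepsilon_t^2)\Phi_t+C\varepsilon_t^2 .$$

Start at a large time $m$ from any state with $H_m\le R$. Let $\tau$ be the first later time with $H_t>\delta\log t$. Induction gives $\mathbb E[\Phi_t;\tau\ge t]\le C_R$ for all $t\ge m$.

On $\{\tau\ge n\}$, the process $\Phi_{t\wedge\tau}+C\sum_{j=t}^{3n}\varepsilon_j^2$ is a nonnegative supermartingale for $n\le t\le 3n$. Hence
$$\mathbb P\big(\tau\ge n,\ \max_{n\le t\le3n\wedge\tau}H_t>h\big)\le C_Re^{-\lambda h}.$$
Taking $n=3^im$ and $h=\delta\log n$, and summing over $i$, gives $\mathbb P(\tau<\infty)\le C_Rm^{-\lambda\delta}$.

By Lemma 4, choose $R$ with $\mathbb P(\liminf H_t<R)>1-\eta/3$. Choose $m$ so large that the preceding bound is below $\eta/3$. Let $T$ be the first $t\ge m$ with $H_t\le R$, and define $\tau$ starting from $T$. For large $n_0$, the strong Markov property shows that $E=\{T\le n_0,\ \tau=\infty\}$ has the required properties. The last assertion follows from the Borel–Cantelli lemma along $n=3^i$. □

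From now on we use that $e^{CH_t}=t^{o(1)}$ almost surely, for every $C$.

## 8 Appendix D: Proof of Theorem 2

**Lemma 6** *For tame $\Psi$ and every $\eta>0$, almost surely,*
$$\sum_{t\le n}\big(\Psi(X_t,\theta_t,v_t)-\overline\Psi(H_t)\big)=O(n^{1/2+\eta}),\qquad \max_{0\le j\le n^{3/4}}|H_{n+j}-H_n|=O(n^{-1/9}).$$

**Proof.** Take $\chi$ from Lemma 2 and put $Y_t=\varepsilon_t^{-1}\chi+G(\Psi-\tilde r\,\partial_v\chi)$, evaluated at time $t$. By (4), its increments are $O_*(1)$, with conditional mean
$$\mathcal D\chi+\pi(\Psi)-\Psi+O_*(\varepsilon_t)=\overline\Psi(H_t)-\Psi+O_*(\varepsilon_t).$$
The martingale part is $o(n^{1/2+\eta})$ by the martingale convergence theorem and Kronecker's lemma. This proves the first bound.

For the second, use Lemma 3 with $F(h)=h$. The drift over the window is at most $n^{-1/4+o(1)}$. Set the martingale increment to zero whenever $H_t>\delta\log t$; this changes only finitely many terms. For small $\delta$, the remaining increments are $O(t^{-1/2+1/100})$. Azuma's inequality and the Borel–Cantelli lemma give the claim. □

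### 8.1 The iterated logarithm

Lemma 5 and the asymptotics of $U$ give the bound on $p_n-p_0$ and the outer bounds in (ii). We show that these are attained.

Let $\lambda'>\lambda>\beta_\infty$. Choose a smooth function $\lambda(\cdot)>\beta(\cdot)$ that is eventually equal to $\lambda$. Define $F$ by $F(0)=0$ and $F'(h)=\exp\int_0^h\lambda(y)\,dy$. Then $F\le Ce^{\lambda h}$, and by (5) and (6),
$$\mathcal AF=\tfrac12F'\big(\gamma\overline{\sigma^2}+\Gamma(\lambda(\cdot)-\beta)\big)\ge c>0 .$$

Let $\tau$ be the first $t\ge m$ with $H_t>(\log\log m)/\lambda'$. For large $m$ the errors in Lemma 3 are negligible before $\tau$. Optional stopping at $\tau\wedge m^2$ gives
$$c\,\mathbb P(\tau>m^2)\log m\le C(\log m)^{\lambda/\lambda'} .$$
Thus $\mathbb P(\tau\le m^2)\to1$, and almost surely this event occurs for infinitely many $m$. Together with Lemma 5, this proves
$$\limsup_{t\to\infty}\frac{H_t}{\log\log t}=p_0\Lambda .$$

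Apply Lemma 6 to $e^{\theta}$ and $e^{-\theta}$ on the window $[n,n+n^{3/4}]$. By (7), when $H_n$ is large, $\theta$ exceeds $(1-o(1))H_n/p_0$ in this window and also falls below $-(1-o(1))H_n/(1-p_0)$. This proves (ii).

### 8.2 The energy diffusion and the Monte Carlo error

Consider the equation
$$d\mathcal H_u=b(\mathcal H_u)\,du+\sqrt{\Gamma(\mathcal H_u)}\,dW_u . \tag{14}$$
The functions $b,\Gamma$ are locally Lipschitz with linear growth, and $\Gamma(0)=0<b(0)$. By the Yamada–Watanabe theorem, (14) has a pathwise unique solution. It stays nonnegative and leaves zero immediately.

By (5), its scale density is $e^B/J$, which is nonintegrable at both zero and infinity. Its speed density is proportional to $I'e^{-B}$, which is integrable. The diffusion is therefore positive recurrent, and its law converges from every starting point to the normalized speed measure [10, Ch. 23]. Solutions preserve the order of their starting points, so this weak convergence is uniform on compact sets.

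Let $(\mathcal H_u)_{u\in\mathbb R}$ be the stationary solution, and define
$$V=\int_{-\infty}^0e^u\,\overline{\sigma_f^2}(\mathcal H_u)\,du . \tag{15}$$

Lemma 6 with $\Psi=f$ gives the almost sure rate in (iii). Next put $\hat f_\theta=G_\theta f$ and $\zeta^f_{t+1}=\hat f_{\theta_t}(X_{t+1})-P_{\theta_t}\hat f_{\theta_t}(X_t)$. The Poisson equation gives
$$ne_n=\sum_{t=1}^n\zeta_{t+1}^f+\sum_{t=2}^n\frac{\gamma v_t}{\sqrt t}\,\partial_\theta\hat f_{\theta_t}(X_t)+O(n^{\eta}).$$
Since $\pi(\partial_\theta\hat f_\theta)=0$, Lemma 6 and summation by parts show that the second sum is also $O(n^\eta)$. Only the martingale remains.

We use the diffusion approximation theorem [6, Theorem 7.4.1] in the following form. Suppose a sequence of processes has convergent initial laws, and each is a martingale plus a drift. Suppose that, until exit from any bounded set, the following hold:

- all jumps tend uniformly to zero;
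- the drift and the predictable bracket approach, uniformly in probability, the integrals of given continuous coefficients along the path.

If the corresponding martingale problem is well posed, the processes converge to its solution.

Apply this, with time as an extra coordinate, to
$$\Big(H_{\lfloor ne^u\rfloor},\ n^{-1/2}\sum_{ne^{-L}\le t<ne^u}\zeta^f_{t+1}\Big),\qquad -L\le u\le0 .$$
Lemma 3 with $F(h)=h$ supplies the drift $b$ and the leading martingale increments $\varepsilon_t\gamma v_t\zeta_{t+1}$.

The conditional second moments of the pair $(\gamma v_t\zeta_{t+1},\zeta^f_{t+1})$ are tame. The two variances have orbit averages $\Gamma$ and $\overline{\sigma_f^2}$. The covariance is odd in $v$, so its orbit average is zero. By Lemma 6 and summation by parts, the brackets can be replaced by the corresponding sums of orbit averages.

Along any subsequence on which the initial law converges, the limit is therefore a solution of (14) together with
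$$\int_{-L}^u e^{y/2}\,\overline{\sigma_f^2}(\mathcal H_y)^{1/2}\,dW'_y ,$$
where $W'$ is a Brownian motion independent of that solution.

By Lemma 5, the initial laws belong to a tight family independent of $L$. Letting $L\to\infty$ shows that $H_n$ converges in law to $\mathcal H_0$. Hence, for each fixed $L$, the full sequence converges, with a stationary first coordinate.

It remains to discard the times $t<ne^{-L}$. Their normalized bracket is at most $Cn^{-1}\sum e^{CH_t}$. Consider the windows $3^{-i-1}n\le t\le3^{-i}n$ lying after $n_0$. On the event $E$ of Lemma 5, we have $e^{CH_t}\le2^i$ in all such windows with $i\ge i_0$, except with probability $O(e^{-ci_0})$. These windows then contribute $O((2/3)^{i_0})$, and the initial times contribute $O(1/n)$.

The bracket is thus negligible in probability as $n\to\infty$ and then $L\to\infty$. By Lenglart's inequality, so is this part of the martingale. We conclude that $\sqrt n\,e_n\Rightarrow\sqrt VZ_1$.

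### 8.3 The tail exponent

For $\lambda<\beta_\infty$ we have $\mathbb Ee^{\lambda\mathcal H_0}<\infty$ and $\mathcal Ae^{\lambda h}\le C$. The supermartingale maximal inequality gives
$$\mathbb P\big(\sup_{[0,1]}\mathcal H>h\big)\le Ce^{-\lambda h}.$$
By (7), $\sup_{[0,1]}\overline{\sigma_f^2}(\mathcal H)$ has finite moments of every order below $\beta_\infty/\mu$. Splitting (15) into unit intervals shows the same for $V$.

Conversely, $\mathcal H_{-1}\in[h,h+1]$ has probability $e^{-(\beta_\infty+o(1))h}$. The coefficients $b,\Gamma$ are $O(h)$ near this interval. With conditional probability at least $1/2$, the process therefore stays in $[h-1,h+2]$ for a time $c/h$. In that case $V\ge e^{(\mu+o(1))h}$.

Thus $\mathbb P(V>y)=y^{-\beta_\infty/\mu+o(1)}$. The tail of $\sqrt VZ_1$ has exponent $2\beta_\infty/\mu=\kappa$, which completes (iii).

### 8.4 The law of the scale

On $\{H>0\}$, let $\phi$ be the angle that increases uniformly along each orbit. Then $\mathcal D\phi=\omega(H)$, with $\omega$ proportional to $1/I'$, and $d\theta\,dv$ is proportional to $I'(h)\,dh\,d\phi$. To prove (i), it remains to show that $\phi_n$ is asymptotically uniform and independent of $H_n$.

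The function $\omega$ is analytic and nonconstant, so the zeros of $\omega'$ are isolated in $(0,\infty)$. The law of $\mathcal H_0$ has no atoms. It therefore suffices to prove
$$\mathbb E\big[w(H_n)e^{ik\phi_n}\big]\to0 \tag{16}$$
for integers $k\ne0$ and continuous $w$ compactly supported in $\{h>0:\omega'(h)\ne0\}$.

Fix $L$ and put $m=n-\lfloor Ln^{2/3}\rfloor$. By Lemma 6, we may replace $w(H_n)$ by $w(H_m)$. On $\{w(H_m)\ne0\}$ we may also stop the process when it leaves a fixed, slightly larger compact annulus. There, for a lift of the angle,
$$\phi_{t+1}-\phi_t=\varepsilon_t\omega(H_t)+\varepsilon_t\,\partial_v\phi\,\big(\zeta_{t+1}+g_{\theta_t}(X_t)-g_{\theta_t}(X_{t+1})\big)+O(\varepsilon_t^2).$$
Sum over $m\le t<n$. The term with $\zeta$ has variance $O(n^{-1/3})$. The terms with $g$ telescope up to $O(n^{-1/3})$, and the remainders have the same order.

Now expand $\omega(H_t)$ about $H_m$. By Lemma 6, the quadratic error contributes $O(n^{1/6-2/9})=o(1)$. By (8),
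$$H_t-H_m=\sum_{j=m}^{t-1}\varepsilon_j\gamma v_j\zeta_{j+1}+O(n^{-1/3}).$$
Interchanging the sums gives
$$\phi_n=\phi_m+\omega(H_m)\sum_{t=m}^{n-1}\varepsilon_t+\omega'(H_m)M+o_{\mathbb P}(1),\qquad M=\sum_{j=m}^{n-1}\frac{n-j}{n}\,\gamma v_j\zeta_{j+1}.$$

The martingale $M$ has increments $O(n^{-1/3})$ and a bounded bracket $\langle M\rangle$. Expanding the exponential one increment at a time shows that $\mathbb E_m\exp(izM+z^2\langle M\rangle/2)=1+o(1)$, uniformly for bounded $z$. Lemma 6 and summation by parts give $\langle M\rangle=L^3\Gamma(H_m)/3+o_{\mathbb P}(1)$. Hence
$$\mathbb E_m e^{ik\omega'(H_m)M}=\exp\big(-k^2\omega'(H_m)^2L^3\Gamma(H_m)/6\big)+o_{\mathbb P}(1).$$
The upper limit of the modulus in (16) is therefore at most $Ce^{-cL^3}$. Letting $L\to\infty$ proves (16), and with it (i). □

## References

[1] C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*, 16:1462–1505, 2006.

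[2] C. Andrieu, V. B. Tadić, and M. Vihola. On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *Ann. Appl. Probab.*, 25:1–45, 2015.

[3] Y. F. Atchadé and J. S. Rosenthal. On adaptive Markov chain Monte Carlo algorithms. *Bernoulli*, 11:815–828, 2005.

[4] J. Bourgain, H. Brezis, and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, pages 439–455. IOS Press, 2001.

[5] A. Cabot, H. Engler, and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.*, 361:5983–6017, 2009.

[6] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[7] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Third edition, Springer, 2012.

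[8] S. Gadat, F. Panloup, and S. Saadane. Stochastic heavy ball. *Electron. J. Stat.*, 12:461–529, 2018.

[9] H. Haario, E. Saksman, and J. Tamminen. Componentwise adaptation for MCMC. Preprint, January 10, 2003.

[10] O. Kallenberg. *Foundations of Modern Probability*. Second edition, Springer, 2002.

[11] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[12] P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

[13] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

[14] M. Vihola. On the stability and ergodicity of adaptive scaling Metropolis algorithms. *Stochastic Process. Appl.*, 121:2839–2860, 2011.
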